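# Order Dimension and the Width of Recurrent Graph Neural Networks with Max Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A converging recurrent GNN is regular if the limit at a vertex can be recomputed from its type and the limits of its successors. Bonet showed that a class of regular nets, the Ratchet nets, computes exactly the fragment $\mathbf B\Sigma^\diamond_1$ of the modal $\mu$-calculus. We ask how many registers a given query in this fragment needs, for nets with max aggregation and ReLU or clipped activation on finite directed graphs. The answer is the Dushnik–Miller dimension $d$ of a finite lattice canonically attached to the query. Every regular net for the query, whatever its real weights, aggregates at least $d$ registers. Some Ratchet net aggregates exactly $d$ and has total width $d+c$, where $c$ is an absolute constant. The cost comes from regularity: without it, width $c$ suffices for the whole fragment. As a consequence, deciding whether a regular net with three aggregated registers can compute a given formula is NP-hard when the vertex types are part of the input.

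## 1 Introduction

Logical characterizations of graph neural networks say which queries some network computes (Barceló et al. 2020; Bollen et al. 2025; Kuusisto and Lutz 2026). They say little about how wide that network must be. The usual compilers spend one Boolean register per subformula, although a real register holds arbitrarily many bits. That capacity also makes lower bounds hard to obtain. With sum aggregation and a suitable activation, one register already has the full distinguishing power of color refinement (Amir et al. 2023; Bravo, Kozachinskiy, and Rojas 2024).

We study this question for the recurrent nets of Bonet (2026) with max aggregation. His *regularity* condition requires the limit at a vertex to be recoverable from the limits of its successors. In a regular net, everything a vertex finally knows about the graph therefore passes through one coordinatewise maximum. We show that the number of coordinates required is a classical invariant of partial orders. Call the number of registers that a vertex reads from its successors the *bandwidth* of the net. The results are as follows.

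- **A canonical lattice.** Every $\mathbf B\Sigma^\diamond_1$ query $q$ is a least fixed-point computation over a finite lattice $H_q$ that depends only on $q$ (Theorem 3).
- **Exact bandwidth.** The least bandwidth of a regular net for $q$ is the order dimension $\dim H_q$. If aggregated registers are limited to $k$ levels, it is the $k$-dimension of $H_q$. Ratchet nets attain both values (Theorem 9).
- **Width up to an additive constant.** The least total width of a regular net for $q$ lies between $\dim H_q$ and $\dim H_q+c$, where $c$ depends neither on $q$ nor on the vertex types (Theorem 9).
- **Two separations.** Converging nets that need not be regular compute every such $q$ with width $c$ and bandwidth at most one (Theorem 10). Nets that are contractive, or monotone through non-negative weights, can need unbounded width in dimension two when the answer is read from one register (Theorem 11).
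- **Hardness.** Every finite poset gives a modal formula of the same dimension, so minimizing bandwidth or width inherits the hardness of poset dimension (Corollary 13).

**Roadmap.** We recall the model and define the lattice of a query. We then extract order embeddings from nets and build nets from order embeddings. Section 6 combines the two directions and gives the separations and examples. Related work and conclusions follow. Proofs are in the appendix.

## 2 GNNs with Max Aggregation

Graphs are finite and directed. Each vertex $u$ has an atomic type $\mathsf{atp}(u)$ in a finite set $\mathsf{ATP}$ and a set $N(u)$ of successors. A *query* assigns a bit $q(x,u)$ to each pointed graph. Vectors are ordered coordinatewise.

A net of **width** $W$ has initial embeddings $e_\alpha\in\mathbb R^W$ and the update
$$\mathrm{Net}(\alpha,z,S)=\rho\bigl(A_\alpha z+B_\alpha\max S+C_\alpha\bigr).$$
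Here $\max$ is coordinatewise, $\max\emptyset=0$, and $\rho$ is either $\mathrm{ReLU}$ or $\mathrm{clip}(y)=\min(1,\max(0,y))$. A vertex of type $\alpha$ starts at $e_\alpha$. All vertices update synchronously, with $z$ the vertex's own embedding and $S$ the set of its successors' embeddings. The net is *converging* if every vertex of every graph has a limit $\Phi(x,u)$. Limits are non-negative.

The following notions are from Bonet (2026). The *frozen run* for $(\alpha,S)$ iterates $z\mapsto\mathrm{Net}(\alpha,z,S)$ from $e_\alpha$, and its limit is written $F_\alpha(S)$. A converging net is **regular** if
$$\Phi(x,u)=F_{\mathsf{atp}(u)}\bigl(\{\Phi(x,v)\mid v\in N(u)\}\bigr)$$
for all $(x,u)$. Its *vocabulary* $\mathcal V$ is the topological closure of the set generated by the operations $F_\alpha$ on finite sets, starting from $\emptyset$. Its *game* on a graph is the iteration
$$E^0_u=F_{\mathsf{atp}(u)}(\emptyset),\qquad E^{n+1}_u=F_{\mathsf{atp}(u)}(\{E^n_v\mid v\in N(u)\}).$$
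A **Ratchet net** is a regular net with a finite vocabulary that carries a partial order $\preceq$, such that the game is:

- *admissible:* $E^n_u\to\Phi(x,u)$ on every graph;
- *ordered:* $E^n_u\preceq E^{n+1}_u$ on every graph;
- *monotone:* $F_\alpha(S)\preceq F_\alpha(S')$ whenever $S\sqsubseteq S'$, meaning that each member of $S$ is $\preceq$ some member of $S'$.

A converging net *computes* $q$ if $q(x,u)$ is a function of $\Phi(x,u)$. It has a *register readout* if, for some $i$, $q(x,u)=1$ exactly when $\Phi(x,u)_i>0$.

The fragment $\mathbf B\Sigma^\diamond_1$ consists of the Boolean combinations of closed formulas built from literals, variables, $\wedge$, $\vee$, $\Diamond$ and $\mu$. We use one result of Bonet: *a query is computed by a Ratchet net iff it is definable in $\mathbf B\Sigma^\diamond_1$.*

A register is *aggregated* if its column is nonzero in some $B_\alpha$. The **bandwidth** is the number of aggregated registers. For $k\ge2$, a net has **$k$ levels** if, for each aggregated register, its limit values over all pointed graphs, together with $0$, form a set of size at most $k$.

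An *order embedding* is a map $\varepsilon$ such that $h\le h'$ iff $\varepsilon(h)\le\varepsilon(h')$. The **dimension** $\dim P$ of a finite poset is the least $d\ge0$ for which $P$ embeds in $\mathbb R^d$ (Dushnik and Miller 1941). The $k$-dimension $\dim_kP$ uses $\{0,\dots,k-1\}^d$ instead (see Trotter 1992). Replacing coordinates by their ranks shows that the two agree when $k\ge|P|$.

## 3 Queries and Their Lattices

We first describe computations without choosing coordinates.

**Definition 1 (Lattice systems).** A *lattice system* consists of a finite lattice $\Lambda$ and, for each type $\alpha$, a monotone map $\tau_\alpha:\Lambda\to\Lambda$ and an arbitrary map $r_\alpha:\Lambda\to\{0,1\}$. On a graph $x$, let $(h^*_u)$ be the least solution of
$$h_u=\bigvee_{v\in N(u)}\tau_{\mathsf{atp}(v)}(h_v).\tag{1}$$
The system *defines* the query $q(x,u)=r_{\mathsf{atp}(u)}(h^*_u)$.

A *forest* is a finite set of finite trees. The tree $\alpha(f)$ has a root of type $\alpha$ whose children form the forest $f$. We read it as a pointed graph with edges directed away from the root.

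A *context* is an expression $\alpha(*\cup g)$ or $\alpha(\{C\}\cup g)$, where $g$ is a forest and $C$ is a context. Substituting a forest $f$ for the hole $*$ gives a tree $C[f]$.

**Definition 2 (Lattice of a query).** Write $f\equiv f'$ if $q(C[f])=q(C[f'])$ for all contexts $C$. Let $H_q$ be the set of classes $[f]$, with
$$[f]\vee[g]=[f\cup g],\qquad\tau_\alpha[f]=[\{\alpha(f)\}],\qquad r_\alpha[f]=q(\alpha(f)).$$

These operations are well defined, because substituting $*\cup g$ or $\{\alpha(*)\}$ into a context gives a context. Thus $H_q$ is a join-semilattice with least element $[\emptyset]$, and it is a lattice when finite. This is the syntactic forest-algebra construction of Bojańczyk and Walukiewicz (2008), adapted to sets of children.

**Theorem 3 (Canonical system).** *If $q$ is definable in $\mathbf B\Sigma^\diamond_1$, then $H_q$ is finite, each $\tau_\alpha$ is monotone, and the resulting lattice system defines $q$ on all finite graphs.*

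The order on $H_q$ compares information: $[f]\le[g]$ means that adding the trees of $f$ beside those of $g$ never changes an answer. The theorem says that the query is always a monotone computation in this order, even if its formula contains negation.

## 4 Regular Nets

A regular net need not represent $H_q$ explicitly. It may use infinitely many vectors for one class. Its aggregated registers must nevertheless contain a copy of the order.

**Theorem 4 (Net-to-order).** *Let $q$ be any query, and suppose that a regular net of bandwidth $b$ computes $q$ on finite trees. Then every finite subposet of $H_q$ embeds in $\mathbb R^b$. If the net has $k$ levels, every finite subposet embeds in $\{0,\dots,k-1\}^b$.*

Neither finite vocabulary nor admissibility is assumed, and the readout is arbitrary. The proof enlarges a representative of each class by representatives of the classes below it. The aggregates of the enlarged forests are then ordered exactly as the classes are.

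## 5 Translating Lattice Systems into Nets

An order embedding need not send joins to maxima. The maximum still determines the join, and this is enough to run the system in coordinates.

**Lemma 5 (Coordinates).** *Fix a lattice system and an order embedding $\varepsilon:\Lambda\to\mathbb N^d$. For $m\in\mathbb N^d$, put*
$$\delta(m)=\bigvee\{h\mid\varepsilon(h)\le m\},\qquad G_\alpha(m)=\varepsilon(\tau_\alpha(\delta(m))).$$
*The maps $G_\alpha$ are monotone. On every graph, iterating*
$$m_u=\max_{v\in N(u)}G_{\mathsf{atp}(v)}(m_v)\tag{2}$$
*from $0$ reaches the least solution $(m^*_u)$, and $\delta(m^*_u)=h^*_u$.*

### Few aggregated registers

If other registers are free, each vertex can tabulate $G_\alpha$.

**Theorem 6 (Order-to-net, bandwidth).** *The query of a lattice system on $\Lambda$ is computed, with register readout, by a Ratchet net with clipped activation, $k$ levels and bandwidth $\dim_k\Lambda$. The initial embeddings are $0$. If every $r_\alpha$ is monotone, all matrices $A_\alpha,B_\alpha$ can be taken non-negative.*

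### Few registers in total

Tabulation uses many registers. To avoid it, we store the table in the digits of one number and look entries up with a fixed program. The lookup device must come to a complete stop, in a state independent of its history, and must wake when its input changes.

A *controller* has a finite set $Q$ of states, inputs $\{0,\dots,X\}$, thresholds $\theta:Q\to\mathbb N$, transitions $\Delta:Q\times\{0,\dots,X\}\to Q$, and outputs $\omega:Q\to\mathbb N^7$.

**Lemma 7 (Controllers).** *There is an absolute constant $c$ such that every controller is realized, in the following sense, by a ReLU recurrence with $c$ registers, integer parameters and one input $\xi(t)\in\{0,\dots,X\}$.*

*Seven of the registers are pulse registers $y_1,\dots,y_7$. There are a latency $\lambda\ge4$ and distinct valuations $\mathrm{rest}(s)$, $s\in Q$, of the other registers. Say that the recurrence is ready in $s$ when those registers equal $\mathrm{rest}(s)$. If it is ready in $s$ at time $t$, then:*

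1. *If $\xi(t)<\theta(s)$, it is ready in $s$ at time $t+1$, with $y=0$.*
2. *Otherwise, regardless of the intervening inputs, it is ready in $s'=\Delta(s,\xi(t))$ at time $t+\lambda$. At that time $y=\omega(s')$, and $y=0$ at all times strictly between $t$ and $t+\lambda$.*

*One fixed register of $\mathrm{rest}(s)$ holds $\omega_7(s)$. Along runs that start ready with $y=0$, all values are integers bounded by a constant of the controller.*

A second obstacle remains. The controller has constantly many outputs, but it must write $d$ independent registers without spending $d$ more registers on addressing. We use the identity
$$\mathrm{ReLU}(z_i-\pi(i))+\pi(i)=\max(z_i,\pi(i)),$$
where $\pi$ is a narrow parabola peaking at the index to be written. Three coefficients then address any register. A suitable offset ensures that intermediate values are underestimates, which a least fixed-point computation tolerates.

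**Theorem 8 (Order-to-net, width).** *The query of a lattice system on $\Lambda$ is computed, with register readout, by a Ratchet net of bandwidth $\dim\Lambda$ and width $\dim\Lambda+c$. Either activation can be used.*

## 6 Equivalence with Order Dimension

Applying Theorems 6 and 8 to the system of Theorem 3, and comparing with Theorem 4, gives the main result.

**Theorem 9 (Width is dimension).** *Let $q$ be definable in $\mathbf B\Sigma^\diamond_1$. Among regular max-aggregation nets that compute $q$ on finite directed graphs:*

1. *the least bandwidth is $\dim H_q$;*
2. *the least bandwidth with $k$ levels is $\dim_kH_q$;*
3. *the least width is between $\dim H_q$ and $\dim H_q+c$.*

*The same statements hold among Ratchet nets with register readout.*

Once a net is regular, the other Ratchet conditions thus cost no bandwidth and at most $c$ registers. Regularity itself accounts for the whole dependence on $q$.

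**Theorem 10 (Without regularity).** *Every $\mathbf B\Sigma^\diamond_1$ query is computed, with register readout, by a converging net of width $c$ and bandwidth at most one. The net stabilizes in finitely many steps on every graph and uses finitely many embeddings over all graphs and times.*

This net reserves a periodic time slot for each lattice element, and each vertex remembers what it has heard. Regularity forbids such dependence on the past.

### Contractive and monotone nets

Bonet gives two routes to regularity, contraction and monotonicity. Consider converging nets of the corresponding kinds:

- **(C)** Every map $z\mapsto\mathrm{Net}(\alpha,z,S)$ is a contraction.
- **(M)** $A_\alpha,B_\alpha\ge0$ and $0\le e_\alpha\le\mathrm{Net}(\alpha,e_\alpha,\emptyset)$ for all $\alpha$.

Theorem 8 cannot be achieved within these classes, even with $\dim\Lambda+c$ replaced by another function of the dimension.

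**Theorem 11.** *There is $\eta>0$ such that, for all large $n$, some lattice system over two atomic types, with $2^{n+1}$ elements and dimension at most two, defines a query with the following properties. It is computed with register readout by a net of kind (M). Every net of kind (C) or (M) that computes it with register readout has width at least $2^{\eta n}$.*

### Examples

The table lists five queries. The first two use the types red, green and black. The last two use $n\ge2$ colors as atomic types.

| Query | $H_q$ | $\dim$ | $\dim_2$ |
|---|---|---|---|
| $\mathrm{EF}\,\mathrm{red}$ | chain of 2 elements | 1 | 1 |
| $\mathrm{EF}\,\mathrm{red}\wedge\neg\mathrm{EF}\,\mathrm{green}$ | chain of 3 elements | 1 | 2 |
| $\Diamond^n\top$, $n\ge1$ | chain of $n+1$ elements | 1 | $n$ |
| some successor has another color | $n$-antichain with top and bottom | 2 | $\Theta(\log n)$ |
| some successor has the same color | all sets of colors | $n$ | $n$ |

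The second row is Bonet's reach-and-avoid example. A forest either contains green, contains red but no green, or contains neither, so one aggregated register with three levels suffices. The last two rows have formulas of nearly the same shape, yet no amount of precision lets a regular net detect a monochromatic edge with fewer than $n$ registers.

More generally, let the atomic types form a poset $P$, and let
$$q_P=\bigvee_{a\not\le b}(b\wedge\Diamond a).$$
This query holds when some successor's type is not below the vertex's own type.

**Proposition 12.** $\dim H_{q_P}=\dim P$.

We combine this with three published results:

- A graph is planar iff its vertex–edge incidence poset has dimension at most three (Schnyder 1989).
- Deciding whether $\dim P\le3$ is NP-complete (Yannakakis 1982).
- Unless $\mathrm{NP}=\mathrm{ZPP}$, $\dim P$ has no polynomial-time approximation within $|P|^{1-\epsilon}$ for any $\epsilon>0$ (Chalermsook, Laekhanukit, and Nanongkai 2013).

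**Corollary 13.** *If $P$ is the incidence poset of a simple graph, a regular net of bandwidth at most three computes $q_P$ iff that graph is planar. With the atomic types part of the input, it is NP-hard to decide whether a modal formula of depth one has such a net. Unless $\mathrm{NP}=\mathrm{ZPP}$, neither the least bandwidth nor the least width of a regular net for such a formula can be approximated in polynomial time within $|\mathsf{ATP}|^{1-\epsilon}$, for any $\epsilon>0$.*

## 7 Related Work

**GNNs and logic.** Bonet (2026) introduced regular and Ratchet nets. His compiler has width linear in the formula, and he gives no lower bound on width. Wałęga and Cuenca Grau (2026) match depth-bounded monotone max-GNNs with existential fragments of modal logic. These works determine classes of queries. To our knowledge, the optimal width for an individual query has not been determined for these models.

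**Latent dimension of set functions.** Qi et al. (2017) observed that a $b$-dimensional maximum is determined by at most $b$ of its arguments. This already gives the lower bound in the last row of our table. Theorem 4 is strictly stronger. If $P$ is the incidence poset of a complete graph, every forest is equivalent for $q_P$ to a subforest with at most three trees, while these posets have unbounded dimension (Dushnik and Miller 1941). Wagstaff et al. (2019) and Syed, Nambiar, and Siegel (2026) bound the latent dimension that continuous pooling architectures need in order to be universal. Their bounds concern worst-case functions.

**Order-preserving encodings.** The closest work is that of Sarangi et al. (2025), on vector encodings that preserve and reflect multiset containment. They show that an $n$-element ground set needs exactly $n$ coordinates, give bounds for multisets of bounded size, and point to order dimension as background. There the order embedding is the specification. Here the specification is a one-bit recursive query, and both the order and the need to embed it are derived from the query.

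**Distributed and recurrent computation.** Loukas (2020) obtains depth–width trade-offs from communication bounds, which count bits and rounds. Our lower bound limits neither. Lemma 7 follows the fixed-size universal networks of Siegelmann and Sontag (1995), adding the resting behavior that regularity needs. The tolerance of least fixed points to delayed information, used in Theorem 8, is classical and also underlies Reiter's (2017) asynchronous automata. Proposition 12 amounts to Baker's theorem that Dedekind–MacNeille completion preserves dimension (see Trotter 1992).

## 8 Conclusions

For regular max-aggregation nets, each $\mathbf B\Sigma^\diamond_1$ query has an intrinsic cost: the order dimension of its lattice. This is the optimal bandwidth exactly and the optimal width up to an additive constant. The cost disappears if vertices may remember transient messages.

The results have three limitations. First, we have not optimized $c$, and the nets of Theorem 8 use long weights and a large latency, so we make no claim about training them. Second, the lower bound uses directed trees and need not be tight when only undirected graphs are considered. Third, it concerns messages that depend on the sender alone. Architectures that compute a message from both ends of an edge need a different invariant.

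## References

Amir, T.; Gortler, S.; Avni, I.; Ravina, R.; Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.

Barceló, P.; Kostylev, E.; Monet, M.; Pérez, J.; Reutter, J.; Silva, J. P. 2020. The logical expressiveness of graph neural networks. *ICLR*.

Bojańczyk, M.; Walukiewicz, I. 2008. Forest algebras. In *Logic and Automata: History and Perspectives*.

Bollen, J.; Van den Bussche, J.; Vansummeren, S.; Virtema, J. 2025. Halting recurrent GNNs and the graded $\mu$-calculus. *KR*.

Bonet, B. 2026. Recurrent graph neural networks with set-based aggregation. arXiv:2609.15932.

Bravo, C.; Kozachinskiy, A.; Rojas, C. 2024. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966.

Chalermsook, P.; Laekhanukit, B.; Nanongkai, D. 2013. Graph products revisited: tight approximation hardness of induced matching, poset dimension and more. *SODA*.

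Dushnik, B.; Miller, E. W. 1941. Partially ordered sets. *Amer. J. Math.* 63.

Goldberg, P.; Jerrum, M. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Kuusisto, A.; Lutz, C. 2026. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011.

Loukas, A. 2020. What graph neural networks cannot learn: depth vs width. *ICLR*.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Qi, C.; Su, H.; Mo, K.; Guibas, L. 2017. PointNet: deep learning on point sets for 3D classification and segmentation. *CVPR*.

Reiter, F. 2017. Asynchronous distributed automata: a characterization of the modal mu-fragment. *ICALP*.

Sarangi, S.; Sverdlov, Y.; Dym, N.; De, A. 2025. Monotone and separable set functions: characterizations and neural models. *NeurIPS*. arXiv:2510.23634.

Schnyder, W. 1989. Planar graphs and poset dimension. *Order* 5.

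Siegelmann, H.; Sontag, E. 1995. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50.

Syed, A.; Nambiar, A.; Siegel, J. W. 2026. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

Trotter, W. T. 1992. *Combinatorics and Partially Ordered Sets: Dimension Theory*. Johns Hopkins University Press.

Wagstaff, E.; Fuchs, F.; Engelcke, M.; Posner, I.; Osborne, M. 2019. On the limitations of representing functions on sets. *ICML*.

Wałęga, P. A.; Cuenca Grau, B. 2026. Structural preservation and the logical expressiveness of graph neural networks. arXiv:2606.17882.

Yannakakis, M. 1982. The complexity of the partial order dimension problem. *SIAM J. Algebraic Discrete Methods* 3.

---

## Appendix for Section 3: Queries and Their Lattices

**Proof of Theorem 3.** Take a Ratchet net computing $q$. For a forest $f$, write $\Phi[f]=\{\Phi(t)\mid t\in f\}$. The run at a vertex depends only on the part of the graph reachable from it. Regularity therefore gives
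$$\Phi(\alpha(f))=F_\alpha(\Phi[f]).\tag{3}$$

*Finiteness.* By (3) and induction, $\Phi[f]\subseteq\mathcal V$, and $\Phi(C[f])$ depends on $f$ only through $\Phi[f]$. Hence $|H_q|\le2^{|\mathcal V|}$.

*Monotonicity.* Let $[f]\le[f']$. Replacing $f'$ by the equivalent forest $f\cup f'$, assume $f\subseteq f'$. Put $t=\alpha(f)$ and $t'=\alpha(f')$. Since the game is monotone, $\Phi(t)\preceq\Phi(t')$.

For any forest $g$, the sets $\Phi[\{t,t'\}\cup g]$ and $\Phi[\{t'\}\cup g]$ are therefore related by $\sqsubseteq$ in both directions. By antisymmetry of $\preceq$, every $F_\beta$ takes the same value on them. By (3), $\Phi(C[\{t,t'\}])=\Phi(C[\{t'\}])$ for every context $C$. Thus $\{t,t'\}\equiv\{t'\}$, which says $\tau_\alpha[f]\le\tau_\alpha[f']$.

*Correctness.* Given a graph $x$, define its truncated unfoldings by
$$f^0_u=\emptyset,\qquad t^n_u=\mathsf{atp}(u)(f^n_u),\qquad f^{n+1}_u=\{t^n_v\mid v\in N(u)\}.$$
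The classes $[f^n_u]$ are the iterates of (1) from the least element, so they equal $h^*_u$ for large $n$. By (3), $E^n_u=\Phi(t^n_u)$. Admissibility and finiteness of $\mathcal V$ give $E^n_u=\Phi(x,u)$ for large $n$. Hence, for large $n$,
$$q(x,u)=q(t^n_u)=r_{\mathsf{atp}(u)}[f^n_u]=r_{\mathsf{atp}(u)}(h^*_u).\qquad\blacksquare$$

## Appendix for Section 4: Regular Nets

**Proof of Theorem 4.** Let $\mathrm{agg}(f)\in\mathbb R^b$ consist of the aggregated coordinates of $\max\Phi[f]$. Since limits are non-negative,
$$\mathrm{agg}(f\cup g)=\max(\mathrm{agg}(f),\mathrm{agg}(g)),$$
also when a forest is empty.

Equation (3) holds for every regular net, and the frozen run for $(\alpha,\Phi[f])$ depends on $f$ only through $\mathrm{agg}(f)$. By induction on $C$, equal aggregates give $\Phi(C[f])=\Phi(C[f'])$. Thus
$$\mathrm{agg}(f)=\mathrm{agg}(f')\ \Longrightarrow\ f\equiv f'.\tag{4}$$

Let $P\subseteq H_q$ be finite, and choose a forest $f_h$ in each class $h\in P$. Put
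$$g_h=\bigcup\{f_{h'}\mid h'\in P,\ h'\le h\},\qquad\varepsilon(h)=\mathrm{agg}(g_h).$$
Then $[g_h]=h$. If $h\le h'$, then $g_h\subseteq g_{h'}$, so $\varepsilon(h)\le\varepsilon(h')$. Conversely, if $\varepsilon(h)\le\varepsilon(h')$, then $\mathrm{agg}(g_h\cup g_{h'})=\mathrm{agg}(g_{h'})$, and (4) gives $h\vee h'=h'$.

So $\varepsilon$ is an order embedding. If the net has $k$ levels, each coordinate of $\varepsilon$ takes at most $k$ values, which we replace by their ranks. $\blacksquare$

## Appendix for Section 5: Translating Lattice Systems into Nets

**Proof of Lemma 5.** The maps $\delta$, $\tau_\alpha$ and $\varepsilon$ are monotone, hence so is $G_\alpha$. We claim that for every $S\subseteq\Lambda$, including $S=\emptyset$,
$$\delta(\max\varepsilon[S])=\bigvee S.$$
Each $h\in S$ satisfies $\varepsilon(h)\le\max\varepsilon[S]$, which gives $\ge$. Conversely, if $\varepsilon(h)\le\max\varepsilon[S]$, then $\varepsilon(h)\le\varepsilon(\bigvee S)$, so $h\le\bigvee S$.

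Let $m^n$ be the iterates of (2) from $0$. They are non-decreasing and bounded, so they reach the least solution. By the claim, $\delta(m^0_u)$ is the least element of $\Lambda$, and
$$\delta(m^{n+1}_u)=\bigvee_{v\in N(u)}\tau_{\mathsf{atp}(v)}(\delta(m^n_v)).$$
Thus $\delta(m^n_u)$ runs through the iterates of (1). $\blacksquare$

Both constructions are verified with the next lemma.

**Lemma A1 (Ratchet test).** *In the setting of Lemma 5, let $D=\{0,\dots,R-1\}^d$ contain $\varepsilon[\Lambda]$. Suppose that a net has pairwise distinct embeddings $Z(\alpha,m)$, for $\alpha\in\mathsf{ATP}$ and $m\in D$, such that:*

1. *for every set $S$ of these embeddings, $F_\alpha(S)=Z(\alpha,m_S)$, where $m_S=\max\{G_\beta(m)\mid Z(\beta,m)\in S\}$;*
2. *on every graph, the run at $u$ converges to $Z(\mathsf{atp}(u),m^*_u)$.*

*Then it is a Ratchet net.*

*Proof.* Conditions 1 and 2 and equation (2) give regularity. By condition 1, the vocabulary lies in the finite range of $Z$. Put $Z(\alpha,m)\preceq Z(\beta,m')$ iff $\alpha=\beta$ and $m\le m'$. Since each $G_\beta$ is monotone, $S\sqsubseteq S'$ implies $m_S\le m_{S'}$, so the game is monotone. Its run is $E^n_u=Z(\mathsf{atp}(u),m^n_u)$, with $m^n$ the iterates of (2). Hence it is ordered and admissible. $\blacksquare$

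**Proof of Theorem 6.** Let $d=\dim_k\Lambda$ and embed $\Lambda$ in $D=\{0,\dots,k-1\}^d$. By Möbius inversion on $D$, there are integers $\kappa_{\alpha,g}$ with $\sum_{g\le m}\kappa_{\alpha,g}=r_\alpha(\delta(m))$ for all $m\in D$.

The aggregated registers are $z_1,\dots,z_d$. Write $\hat z_i$ for the maximum of $z_i$ over the successors. For $1\le i\le d$, $1\le j<k$ and $g\in D$, a vertex of type $\alpha$ uses the rules
$$\begin{aligned}
t_{i,j}&\leftarrow\mathrm{clip}\bigl((k-1)\hat z_i-j+1\bigr),\\
a_g&\leftarrow\mathrm{clip}\Bigl(1+\sum_{i:\,g_i\ge1}(t_{i,g_i}-1)\Bigr),\\
o_{i,j}&\leftarrow\mathrm{clip}\Bigl(\sum_{g:\,G_\alpha(g)_i\ge j}a_g\Bigr),\\
z_i&\leftarrow\mathrm{clip}\Bigl(\tfrac1{k-1}\sum_jo_{i,j}\Bigr),\\
\mathit{out}&\leftarrow\mathrm{clip}\Bigl(\sum_g\kappa_{\alpha,g}\,a_g\Bigr).
\end{aligned}$$
One more register is set by its bias to a constant in $[0,1]$ identifying $\alpha$. All registers start at $0$. At all times $t,a,o$ are Boolean and $(k-1)z\in D$.

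If $(k-1)\hat z$ is held at $m$, then after four steps
$$t_{i,j}=[m_i\ge j],\quad a_g=[g\le m],\quad o_{i,j}=[G_\alpha(m)_i\ge j],\quad z=\frac{G_\alpha(m)}{k-1},\quad\mathit{out}=r_\alpha(\delta(m)),$$
where brackets denote truth values. The third equality uses monotonicity of $G_\alpha$. Call this embedding $Z(\alpha,m)$. It determines $(\alpha,m)$, and condition 1 of Lemma A1 holds.

No rule reads $\mathit{out}$, and the other rules are monotone. On a graph, the run of the other registers therefore increases within a finite set and stabilizes. The limit has the form $Z(\mathsf{atp}(u),m_u)$ for a solution $m$ of (2). Apart from $\mathit{out}$, the run stays below the fixed point $Z(\mathsf{atp}(u),m^*_u)$. Hence $m\le m^*$, and so $m=m^*$. This is condition 2. By Lemma 5, $\mathit{out}$ gives the query.

If the $r_\alpha$ are monotone, take $\kappa_{\alpha,g}=r_\alpha(\delta(g))$ instead. The clipped sum has the same limit, and all matrices are non-negative. $\blacksquare$

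**Proof of Lemma 7.**

*A fixed program.* A counter program has instructions that increment a counter, decrement it, branch on whether it is zero, or halt. Such programs compute all computable functions (Minsky 1967). Number the states and encode the tables $\theta,\Delta,\omega$ by one integer.

There is a single program $\Pi$, independent of the controller, with counters $\mathit{Code},\mathit{State},\Theta,I,Y_1,\dots,Y_7$ and scratch counters, that does the following. It starts with the code of the tables and with
$$\mathit{State}=s,\qquad\Theta=\theta(s),\qquad Y=\omega(s),\qquad I=\xi-\theta(s)\ge0,$$
and zero scratch counters. It halts with $\mathit{Code}$ unchanged, with $\mathit{State},\Theta,Y$ set to the values for $s'=\Delta(s,\xi)$, and with $I$ and the scratch counters zero.

*Simulating the program.* Use one register per counter and one register $p_j$ per instruction. A test $j$ on counter $U$ has two more registers:
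$$p_j'\leftarrow\mathrm{ReLU}(p_j),\qquad p_j''\leftarrow\mathrm{ReLU}(p_j-U).$$
An increment or decrement $j$ sends the signal $p_j$ to its next instruction. A test sends $p_j''$ to its zero branch and $p_j'-p_j''$ to its other branch. A halt sends nothing. Each $p_j$ is updated to the ReLU of the sum of its incoming signals, and
$$U\leftarrow\mathrm{ReLU}\Bigl(U+\sum_{j\text{ increments }U}p_j-\sum_{j\text{ decrements }U}p_j\Bigr).$$
A single unit signal into the first instruction executes $\Pi$, using at most two steps per instruction. Afterwards all instruction registers are zero and the counters are constant.

*Waking and timing.* Add registers $a^+,a^-,\sigma,u_1,u_2,u_3,y_1,\dots,y_7$. Abbreviate the linear expressions $\mathit{go}=a^+-a^-$ and $\mathit{end}=u_1-2u_2+u_3$. The rules are
$$\begin{aligned}
a^+&\leftarrow\mathrm{ReLU}\bigl(\xi-\Theta+1-M(\sigma+\mathit{go})\bigr),\\
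a^-&\leftarrow\mathrm{ReLU}\bigl(\xi-\Theta-M(\sigma+\mathit{go})\bigr),\\
\sigma&\leftarrow\mathrm{ReLU}\bigl(\sigma-1+(\lambda-1)\mathit{go}\bigr),\\
u_j&\leftarrow\mathrm{ReLU}(\sigma-j),\\
y_j&\leftarrow\mathrm{ReLU}\bigl(Y_j-M(1-\mathit{end})\bigr).
\end{aligned}$$
In addition, $\mathit{go}$ is a signal into the first instruction, and $a^-$ is added inside the rule for $I$. The total number $c$ of registers depends only on $\Pi$.

There are finitely many pairs $(s,\xi)$, and the computations of $\Pi$ do not depend on $\lambda$ or $M$. Choose $\lambda$ to exceed all their simulated running times by at least $4$. Choose $M$ above $X+1$ and all their counter values. In $\mathrm{rest}(s)$, the counters $\mathit{Code},\mathit{State},\Theta,Y$ have the values for $s$, and everything else is zero.

*Verification.* No rule reads $y$. Suppose the recurrence is ready in $s$ at time $t$. If $\xi(t)<\theta(s)$, then $a^+$ and $a^-$ stay zero, and item 1 follows.

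Otherwise, at time $t+1$ we have $\mathit{go}=1$ and $a^-=\xi(t)-\theta(s)$. At time $t+2$ the program starts with the required value of $I$. For $2\le j\le\lambda$, at time $t+j$ we have $\sigma=\lambda-j$ and $a^+=a^-=0$, because $\sigma+\mathit{go}\ge1$ at the preceding step.

For an integer $\sigma$, the expression
$$\mathrm{ReLU}(\sigma-1)-2\,\mathrm{ReLU}(\sigma-2)+\mathrm{ReLU}(\sigma-3)$$
is $1$ if $\sigma=2$ and $0$ otherwise. So within this cycle $\mathit{end}=1$ exactly at time $t+\lambda-1$, when $\Pi$ has finished. At time $t+\lambda$, therefore, $y=\omega(s')$ and the other registers equal $\mathrm{rest}(s')$. At the intermediate times $y=0$. Boundedness follows from the finite number of computations. $\blacksquare$

**Proof of Theorem 8.** We use ReLU first. Put
$$d=\dim\Lambda,\qquad L=|\Lambda|,\qquad K=Ld^2,\qquad R=K+L,\qquad D=\{0,\dots,R-1\}^d.$$
Choose the embedding $\varepsilon$ with range in $\{K,\dots,R-1\}^d$. The map $\mathrm{code}(m)=\sum_iR^{i-1}m_i$ is a bijection from $D$ to $\{0,\dots,R^d-1\}$ and is strictly increasing in each coordinate.

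*Registers.* The net consists of a controller and aggregated registers $z_1,\dots,z_d$. The controller's input is $\xi=\mathrm{code}(\hat z)$, a linear function of the aggregate $\hat z$. The remaining rules are
$$z_i\leftarrow\mathrm{ReLU}\bigl(z_i+(y_1-y_2)+i(y_3-y_4)+i^2(y_5-y_6)\bigr).$$
A controller state can thus *send* any integer polynomial $\pi$ of degree at most two. Its pulse replaces each $z_i$ by $\mathrm{ReLU}(z_i+\pi(i))$. Between pulses, $z$ is constant.

*Writing one register.* For $1\le j\le d$ and $K\le w<R$, let
$$\pi_{j,w}(i)=w-L(i-j)^2.$$
Then $\pi_{j,w}(j)=w$, and $0\le\pi_{j,w}(i)<K$ for every other $i\in\{1,\dots,d\}$.

Suppose all $z_i\ge K$. Sending $-\pi_{j,w}$ does not increase any $z_i$. Sending $\pi_{j,w}$ next leaves each $z_i$ at the maximum of its original value and $\pi_{j,w}(i)$. The pair therefore replaces $z_j$ by $\max(z_j,w)$ and restores the other registers.

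*The controller.* Its states are $(\alpha,m,n)$, with $m\in D$ and $n$ taken modulo $2d+1$. In every state, $\omega_7=r_\alpha(\delta(m))$.

- For $n=0$, the threshold is $\mathrm{code}(m)+1$ and the state sends $0$. On input $\mathrm{code}(m')$, it moves to $(\alpha,\max(m,m'),1)$.
- For $n\ne0$, the threshold is $0$ and the next state is $(\alpha,m,n+1)$. With $w=G_\alpha(m)_j$, the state $n=2j-1$ sends $-\pi_{j,w}$ and the state $n=2j$ sends $\pi_{j,w}$.

Let $Z(\alpha,m)$ consist of $\mathrm{rest}(\alpha,m,0)$, $y=0$ and $z=G_\alpha(m)$. These embeddings are distinct. Put $e_\alpha=Z(\alpha,0)$.

*Invariant.* Let $m_u(t)$ be the vector in the last state in which the controller at $u$ was ready, up to time $t$. It is the maximum of $0$ and some earlier aggregates at $u$, and it is non-decreasing in $t$. We claim that
$$z_u(t)\in D,\qquad z_u(t)\le G_{\mathsf{atp}(u)}(m_u(t)),\tag{5}$$
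with equality whenever the controller is ready with $n=0$.

This holds initially. When $m$ increases, the old value of $z$ has all coordinates at least $K$ and is at most the new $G_\alpha(m)$, by monotonicity. The next $2d$ pulses set its coordinates to the new values one at a time and never exceed them. This proves (5), which also ensures that all controller inputs are legal.

*Convergence.* A controller leaves $n=0$ only on an aggregate $m'$ with $\mathrm{code}(m')>\mathrm{code}(m)$. Then $m'\not\le m$, so $m$ strictly increases. This happens finitely often. The run therefore stabilizes at embeddings $Z(\mathsf{atp}(u),\bar m_u)$.

Let $m'_u=\max_{v\in N(u)}G_{\mathsf{atp}(v)}(\bar m_v)$ be the final aggregate. By (5), every earlier aggregate is at most $m'_u$, so $\bar m_u\le m'_u$. Since the controller stays at rest, $\mathrm{code}(m'_u)\le\mathrm{code}(\bar m_u)$. Hence $\bar m_u=m'_u$, and $\bar m$ solves (2).

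Induction on $t$, using (5) and the fact that $m^*$ solves (2), gives $m_u(t)\le m^*_u$. Thus $\bar m=m^*$, which is condition 2 of Lemma A1.

*Frozen runs.* If the aggregate is held at $0$, the run stays at $Z(\alpha,0)$. If it is held at a nonzero $m\in D$, the controller makes one cycle and stops at $Z(\alpha,m)$. This is condition 1. The net is therefore a Ratchet net. By Lemma 5, the register holding $\omega_7$ gives the query.

*Clipping.* All values in these runs, on graphs or frozen, are bounded by one constant $M'$. Divide the biases and initial embeddings by $M'$. Since ReLU and max are positively homogeneous, this divides the runs by $M'$. No pre-activation then exceeds $1$, so replacing ReLU by clip changes nothing. $\blacksquare$

## Appendix for Section 6: Equivalence with Order Dimension

**Proof of Theorem 10.** Take a lattice system for the query and list its elements as $g_1,\dots,g_L$. Let $g_0$ also denote the least element. The net consists of one controller, whose input $\xi\in\{0,\dots,L\}$ is the maximum of $y_1$ over the successors.

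*The controller.* States are $(\alpha,h,\varphi,o)$, where $h\in\Lambda$, $\varphi\in\mathbb Z_L\cup\{\mathsf{asleep}\}$ and $0\le o\le L$. The outputs are $\omega_1=o$ and $\omega_7=r_\alpha(h)$, and the other outputs are zero. The threshold is $1$ when asleep and $0$ otherwise. A vertex starts ready in $(\alpha,g_0,0,0)$, with $y=0$.

On input $\xi$, put $h'=h\vee g_\xi$. If the vertex is asleep and $h'=h$, it moves to $(\alpha,h,\mathsf{asleep},0)$. Otherwise, let $\varphi'=\xi+1$ if it is asleep and $\varphi'=\varphi+1$ if it is awake, both modulo $L$. Let $o'\ge1$ be the index of $\tau_\alpha(h')$. Then:

- if $o'\equiv\varphi'\pmod L$, it moves to $(\alpha,h',\mathsf{asleep},o')$, and we say it *announces* $g_{o'}$;
- otherwise, it moves to $(\alpha,h',\varphi',0)$.

*Synchronization.* By induction on $n$:

- every controller is ready at time $n\lambda$;
- every controller awake at that time has $\varphi\equiv n\pmod L$;
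- every nonzero $y_1$ at that time is congruent to $n$ modulo $L$;
- $y_1=0$ strictly between $n\lambda$ and $(n+1)\lambda$.

Indeed, a sleeping vertex can be triggered only at a time $n\lambda$, and its input is then congruent to $n$, so it recovers the correct phase. Simultaneous announcements are therefore equal, and every vertex receives every announcement of every successor.

*Correctness.* Each $h_u$ increases finitely often, to a final value $\bar h_u$. Between two announcements of a vertex, its value $h$ increases. Once $h$ is final, an awake vertex announces within $L$ transitions. So eventually all vertices sleep and the run is constant.

The last announcement of $v$ is $\tau_{\mathsf{atp}(v)}(\bar h_v)$, and its earlier announcements lie below this one. Since $\bar h_u$ is the join of everything announced by the successors of $u$, $\bar h$ solves (1). Induction on time gives $h_u\le h^*_u$ throughout, so $\bar h=h^*$. The register holding $\omega_7$ gives the query. By Lemma 7, only finitely many embeddings occur. $\blacksquare$

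**Proof of Theorem 11.** We use the following consequence of the bounds of Goldberg and Jerrum (1995), obtained through quantifier elimination. Suppose that a family of subsets of $\mathbb R^n$ has $p$ real parameters, and that membership is defined by a first-order formula over the reals with one quantifier block and size polynomial in $n+p$. Then its VC dimension is polynomial in $n+p$.

*The queries.* Let $\mathsf{ATP}=\{a,b\}$. Let $\Lambda$ consist of the words of length at most $n$ under the prefix order, together with a top element $\top$. It is a lattice with $2^{n+1}$ elements. Its order is the intersection of the two lexicographic orders given by $a<b$ and $b<a$, with prefixes first and $\top$ last. Hence $\dim\Lambda\le2$.

Let $\tau_\alpha(w)$ be $\alpha w$ cut to its first $n$ letters, and let $\tau_\alpha(\top)=\top$. For $U\subseteq\{a,b\}^n$, let $r_\alpha$ be the indicator of $U\cup\{\top\}$. All these maps are monotone. By Theorem 6, the resulting query $q_U$ has a net of kind (M) with register readout.

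For $w\in\{a,b\}^n$, let $x_w$ be the path $u_0\to\dots\to u_n$, where $u_0$ has type $a$ and the other types spell $w$. Then $h^*_{u_0}=w$, so $q_U(x_w,u_0)=1$ iff $w\in U$.

*Defining the output of a net.* By continuity, the limit of a converging net on $x_w$ is a fixed point of the global update. For kind (C), this fixed point is unique, by induction from the sink. For kind (M), the global update is monotone and the run is non-decreasing, so the limit is the least fixed point above the initial embeddings.

A net of width $W$ with output register $1$ therefore accepts $(x_w,u_0)$ iff that register is positive at $u_0$:

- in every fixed point, for kind (C);
- in every fixed point above the initial embeddings, for kind (M).

Each condition is a universal formula with $(n+1)W$ bound variables and size polynomial in $n+W$. Its free variables are the $n$ bits of $w$ and the $O(W^2)$ parameters. Two more parameters select the kind and the activation. Renumbering registers and padding with zero registers covers all nets of width at most $W$.

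*Counting.* If every $q_U$ has such a net of width at most $W$, this family shatters $\{a,b\}^n$. Hence $2^n\le(n+W)^{O(1)}$, and the bound follows. $\blacksquare$

**Proof of Proposition 12.** Let $U(f)$ be the set of common upper bounds in $P$ of the root types of $f$. A context whose hole is not directly under the root gives an answer independent of $f$. The context $b(*\cup g)$ gives the answer $0$ iff $b\in U(f)\cap U(g)$. Hence $f\equiv f'$ iff $U(f)=U(f')$. Since $U(f\cup f')=U(f)\cap U(f')$, we have $[f]\le[f']$ iff $U(f)\supseteq U(f')$. In particular, $a\mapsto[\{a(\emptyset)\}]$ embeds $P$ in $H_{q_P}$.

Conversely, given an embedding $\iota:P\to\mathbb N^d$, put
$$\varepsilon[f]=\max\{\iota(a)\mid a\le b\text{ for all }b\in U(f)\}.$$
This map is monotone. Suppose $\varepsilon[f]\le\varepsilon[f']$ and $b\in U(f')$. Every root type $a$ of $f$ satisfies $\iota(a)\le\varepsilon[f]\le\varepsilon[f']\le\iota(b)$, so $b\in U(f)$. Thus $[f]\le[f']$, and $\varepsilon$ is an order embedding. $\blacksquare$

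**Proof of Corollary 13.** The formula $q_P$ belongs to $\mathbf B\Sigma^\diamond_1$ and is computable from $P$ in polynomial time. By Theorem 9 and Proposition 12, its least bandwidth is $\dim P$. For $|P|\ge2$, its least width is between $\dim P$ and $(1+c)\dim P$. The three cited results now apply, with the factor $1+c$ absorbed by decreasing $\epsilon$. $\blacksquare$
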